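\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epx}{\varepsilon_{\mathrm{approx}}}
\newcommand{\nc}[1]{\lVert #1\rVert_{\circ}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Planning without a Horizon: Weak Features, Core States,\\ and the Square Root of the Mixing Time}
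\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning in a discounted Markov decision process (MDP) takes time polynomial in the effective horizon if linear features represent the optimal value function and a few ``core'' states have features whose convex hull contains all the others. We ask what happens when the horizon is infinite or very long, and every policy instead mixes in $\tau$ steps. In tabular MDPs, the mixing time simply takes the place of the horizon. With core states it does not: the query complexity of average-reward planning is $\exp(\tilde\Theta(\sqrt\tau))$. We give a constraint-generation algorithm whose cost is $(mA\tau)^{O(\sqrt\tau)}\,\tilde O(\eps^{-2})$ for $m$ core states, $A$ actions and accuracy $\eps$, regardless of the discount factor and the number of states. We also prove a lower bound of $2^{\Omega(\sqrt\tau)}$ with exact features, constant accuracy and $m,A\le\tau$. Without core states the exponent rises to $\tilde\Theta(\tau)$. With core states and the common one-step form of the mixing assumption, the cost falls to a polynomial.
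\end{abstract}

\section{Introduction}\label{sec:intro}

Many Markov decision processes (MDPs), such as models of queueing networks and inventories, describe systems that run indefinitely and have far too many states to enumerate. A planner for such a system has a simulator and a $d$-dimensional feature vector for each state. It must find a good action for the current state at a cost that does not depend on the number of states. Features are called \emph{weak} if they are only promised to represent the optimal value function.

Weak features alone do not permit efficient planning \cite{WAS21,WSG22}. Shariff and Szepesv\'ari \cite{SS20} showed that one geometric condition is enough to make them useful: the planner is given $m$ \emph{core states}, and every feature vector lies in the convex hull of theirs. The resulting planner is polynomial in $d$, $m$, the number of actions $A$, and the effective horizon $H=1/(1-\gamma)$.

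This guarantee says nothing about the long-run average reward, for which $H=\infty$. The usual remedy is to assume that every policy forgets its initial state within $\tau$ steps. For tabular MDPs the remedy is complete. Average-reward problems reduce to discounted ones \cite{JS21,WWY22}, and their sample complexity is linear in $\tau$ \cite{WBG24}. With weak features the reduction is unavailable, because changing the discount factor changes the one function that the features represent. We therefore ask:
\begin{center}
\emph{With weak features and core states, can the mixing time replace the horizon, and at what cost?}
\end{center}

\paragraph*{Our Contributions}
We answer this question up to a logarithmic factor in the exponent. The table gives the query complexity for exact features, a small fixed accuracy, and $d,m,A$ polynomial in $\tau$ (or in $H$, in the first row).

\begin{center}
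\begin{tabular}{llll}
\toprule
Core states & Dynamics & Queries & Source\\
\midrule
yes & discounted & $\poly(H)$ & \cite{SS20}\\
yes & contraction by $1-1/\tau$ in every step & $\poly(\tau)$ & Proposition~\ref{prop:onestep}\\
yes & contraction by $1/2$ in $\tau$ steps & $\exp(\tilde\Theta(\sqrt\tau))$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
no & contraction by $1/2$ in $\tau$ steps & $\exp(\tilde\Theta(\tau))$ & Proposition~\ref{prop:nocore}\\
\bottomrule
\end{tabular}
\end{center}

The third row is the main result. Its upper bound is, to our knowledge, the first for weak features that is both independent of the horizon and subexponential in the mixing time. It bounds computation as well as queries. The algorithm uses the core states as starting points in a search for informative constraints. Shariff and Szepesv\'ari asked whether adaptive constraint generation can reduce the dependence on the horizon. For the cost of planning in mixing MDPs, it removes that dependence entirely.

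The lower bound shows that average-reward planning is superpolynomially harder than discounted planning in this model. It also separates two mixing assumptions that are both standard, those in the second and third rows. It extends to discounted problems, where it reads $\min\{2^{\Omega(\sqrt\tau)},H^{\Omega(1)}\}$.

\paragraph*{Paper Organization}
Sections~\ref{sec:background} and~\ref{sec:lp} review MDPs and their linear programs, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:lower} the lower bounds. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conc}. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, and $e_i$ for a standard basis vector. Functions on finite sets are identified with vectors. The span seminorm is $\spn(f)=\max f-\min f$, and $\TV$ is total variation distance. Constants hidden by $O$ and $\Omega$ are absolute, and a tilde hides logarithmic factors. An index of notation precedes the proofs.

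\subsection{Background}\label{sec:background}

An MDP has a finite state set $\cS$, an action set $\cA$ of size $A\ge2$, next-state distributions $P_{sa}$, mean rewards $r_{sa}\in[-1,1]$, and a discount factor $\gamma\in(0,1]$. The case $\gamma=1$ denotes the average-reward criterion. A stationary policy $\pi$ has transition matrix $P_\pi$. Both criteria have an optimality equation
\begin{equation}\label{eq:opt}
g^*+h^*(s)=\max_a\,\{r_{sa}+\gamma P_{sa}h^*\}.
\end{equation}
For $\gamma<1$ we take $g^*=0$ and $h^*=v^*$, the optimal value function. For $\gamma=1$, a solution exists under our mixing assumption, $g^*$ is the optimal average reward, and $h^*$ is the optimal relative value function \cite[\S8.4]{Put94}. We fix a deterministic policy $\pi^*$ that attains the maximum in \eqref{eq:opt}.

The \emph{gap} of an action is $\Delta(s,a)=g^*+h^*(s)-r_{sa}-\gamma P_{sa}h^*\ge0$. The \emph{loss} of $\pi$ from $s$ is measured per time step. It is $(1-\gamma)(v^*(s)-v_\pi(s))$ if $\gamma<1$, and $g^*$ minus the average reward of $\pi$ from $s$ if $\gamma=1$. Telescoping the gaps along a trajectory shows that in both cases the loss equals
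\begin{equation}\label{eq:loss}
\sum_{s'}\nu(s')\,\E_{a\sim\pi(s')}\Delta(s',a),
\end{equation}
where $\nu$ is the normalized discounted, or long-run average, state distribution of $\pi$ from $s$.

\subsection{Linear Programming}\label{sec:lp}

For $\gamma=1$, the number $g^*$ is the least $g$ for which some $h$ satisfies
\begin{equation}\label{eq:lp}
r_{sa}+P_{sa}h-h(s)\le g\qquad\text{for all }s,a.
\end{equation}
The relaxed programs of \cite{LBS18,SS20} restrict $h$ to the span of the features and impose constraints essentially only at the core states. Applied to \eqref{eq:lp}, this relaxation still finds $g^*$ (Lemma~\ref{lem:gain}). It need not find $h^*$, which is what one needs in order to act. The relaxation replaces each next state by a mixture of core states with the same features. If the features barely move in one step, the resulting chain on the core states is almost frozen, even though the true chain mixes.

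\section{Problem Definition}\label{sec:problem}

A planner receives a state $s_0$, queries a simulator, and returns a random action. Calling it at every state defines a stationary policy. The loss of the planner is the largest loss of that policy over all start states. The first three assumptions below are those of \cite{SS20}.

\begin{enumerate}[label=\textbf{\arabic*.},ref=\arabic*]
\item\label{ass:feat} \emph{Features:} The planner can evaluate a map $\varphi:\cS\to\R^d$ whose coordinates have the constant functions in their linear span.
\item\label{ass:core} \emph{Core States:} The planner is given distinct states $s_1,\dots,s_m$, with $m\ge2$, such that every $\varphi(s)$ is a convex combination of $\varphi(s_1),\dots,\varphi(s_m)$.
\item\label{ass:sim} \emph{Simulator:} A query $(s,a)$ returns a fresh sample $s'\sim P_{sa}$ and a reward in $[-1,1]$ with mean $r_{sa}$.
\item\label{ass:mix} \emph{Mixing:} The planner knows an integer $\tau\ge 1$ such that $\TV(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot))\le1/2$ for all $s,s'$ and every deterministic stationary policy $\pi$.
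\end{enumerate}
The quality of the features is measured by
\[
\epx=\min_{\omega\in\R^d}\max_s\,|h^*(s)-\varphi(s)^\top\omega|.
\]
No other value function has to be representable.

It is convenient to use barycentric coordinates. Let $z(s)\in\R^m$ be a probability vector with $\varphi(s)=\sum_iz_i(s)\varphi(s_i)$. The planner computes it by linear programming with a fixed tie-breaking rule, and takes $z(s_i)=e_i$. For $\theta\in\R^m$ put $h_\theta(s)=z(s)^\top\theta$. Every linear combination of the features has this form, so there is a $\theta^*$ with $\|h_{\theta^*}-h^*\|_\infty\le\epx$.

For upper bounds it suffices to treat $\gamma=1$. Given $\gamma<1$, replace $P_{sa}$ by $\gamma P_{sa}+(1-\gamma)e_{s_1}^\top$. The new MDP can be simulated. It satisfies Assumption~\ref{ass:mix}, since differences of $t$-step distributions are multiplied by $\gamma^t$. Its average-reward optimality equation is solved by $((1-\gamma)v^*(s_1),v^*)$, so it has the same gaps and the same $\epx$. By \eqref{eq:loss}, a bound on the expected gap at every state bounds the loss under either criterion.

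\section{CoreCut --- A Constraint-Generation Algorithm}\label{sec:alg}

Let $\gamma=1$. The algorithm has a tolerance $\delta\in(0,1]$ and a lookahead depth $k\in[\tau]$. Set
\begin{equation}\label{eq:params}
J=\Big\lceil\frac{5\tau}{k}\Big\rceil,\qquad \eta=\frac1{192J},\qquad \kappa=8m^4,\qquad K=\frac{16\kappa k}{\eta},\qquad \rho_j=K^j\delta\quad(0\le j\le J).
\end{equation}
The left side of \eqref{eq:lp} is the affine function of $\theta$
\[
D_\theta(s,a)=r_{sa}+P_{sa}h_\theta-h_\theta(s).
\]
Averaging the reward and $z(s')$ over repeated queries at $(s,a)$ gives an affine estimate $\hat D_\theta(s,a)$. We call it \emph{accurate} if it is within $\delta$ of $D_\theta(s,a)$ for all $\theta$ with $\spn(\theta)\le8\tau$.

The algorithm maintains an ellipsoid $\cE$ that contains $\theta^*$, together with a shrunken copy $\cE'$:
\[
\cE=\{x+Mu:\|u\|_2\le1\},\qquad \cE'=\{x+Mu:\|u\|_2\le 1/(4m)\}.
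\]
For $b\ne0$, the operation $\textsc{Cut}(b)$ replaces $\cE$ by the smallest ellipsoid containing
\begin{equation}\label{eq:cut}
\{\theta\in\cE:\ b^\top(\theta-x)\le\|M^\top b\|_2/(2m)\}.
\end{equation}
This is the shallow-cut step of the ellipsoid method. It has a closed form, and it multiplies the volume by at most $e^{-1/(20m)}$ \cite[\S3.3]{GLS88}.

The ellipsoid also tells the algorithm where to look for constraints. Define
\[
w_{ij}=\|M^\top(e_i-e_j)\|_2,\qquad U_c(s)=\sum_i z_i(s)\,w_{ic}.
\]
The metric $w_{ij}$ measures the uncertainty in $\theta_i-\theta_j$. Thus $U_c(s)$ is a distance from $s$ to the core state $s_c$, measured in units of uncertainty. The search has two parts.
\begin{itemize}
\item A \emph{run from $s_c$} is a simulated trajectory that tries to keep $U_c$ small. It has $J$ blocks of $k$ steps. Block $j$ \emph{succeeds} if all $k$ states entered during it satisfy $U_c\le\rho_j$, and the run \emph{survives} if every block succeeds. In each block, actions are chosen by sparse sampling \cite{KMN02} so that the success probability is within $\eta$ of the best possible (Lemma~\ref{lem:sparse}). Rewards play no role here.
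\item A \emph{probe from $s$} consists of $s$ and the next $k-1$ states under uniformly random actions.
\end{itemize}
The numbers $I$ of iterations and $R$ of runs are specified in Appendix~\ref{sec:proof-upper}.

\begin{algorithm}[t]
\caption{\textsc{CoreCut}: Cutting Planes for Planning with Core States}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} state $s_0$, depth $k$, tolerance $\delta$
\State $\hat g\gets\min_{\spn(\theta)\le8\tau}\max_{i\in[m],a}\hat D_\theta(s_i,a)$;\quad $\cE\gets$ the ball of radius $8\tau\sqrt m$ about $0$
\For{$I$ iterations}
\State\label{ln:box} \textbf{if} $\theta_i-\theta_j>8\tau$ for some $\theta\in\cE'$ and $i,j$ \textbf{then} $\textsc{Cut}(e_i-e_j)$ and \textbf{continue}
\State For each $c\in[m]$, make $R$ runs from $s_c$. Make one probe from the start of every block.
\State Form $\hat D(s,a)$ for every probed state $s$ and every action $a$.
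\State\label{ln:viol} \textbf{if} one of these has $\hat D_\theta(s,a)>\hat g+8\delta$ for some $\theta\in\cE'$ \textbf{then} $\textsc{Cut}(\nabla_\theta\hat D_\theta(s,a))$ and \textbf{continue}
\State\label{ln:pick} $c\gets$ an index with the most surviving runs;\quad $i\gets\arg\max_i w_{ic}$
\State\label{ln:last} \textbf{if} $w_{ic}>24m\rho_J$ \textbf{then} $\textsc{Cut}(e_i-e_c)$ \textbf{else return} $\arg\max_a\hat D_x(s_0,a)$
\EndFor
\State \textbf{return} any action
\end{algorithmic}
\end{algorithm}

\begin{theorem}[CoreCut]\label{thm:upper}
Suppose Assumptions~\ref{ass:feat}--\ref{ass:mix} hold, $\gamma\in(0,1]$, $k\in[\tau]$, and $\delta\in(0,1]$ satisfies $\delta\ge\epx$. At every state, Algorithm~\ref{alg} returns an action with expected gap at most
\[
\Gamma_k\,\delta,\qquad\text{where }\Gamma_k=53mK^J=(m\tau)^{O(\tau/k)}.
\]
Its loss is therefore at most $\Gamma_k\delta$. It makes $(A\tau)^{O(k)}\poly(m)\,\delta^{-2}\log^3(2/\delta)$ queries. Its computation is larger by a factor of $\poly(d,m)$, counting arithmetic operations and solutions of linear programs of size $\poly(d,m,A)$.
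\end{theorem}

Taking $k=\lceil\sqrt\tau\rceil$ and $\delta=\eps/\Gamma_k$ balances the two exponents.

\begin{corollary}\label{cor:upper}
Under Assumptions~\ref{ass:feat}--\ref{ass:mix}, let $\eps\in(0,1]$ and $\epx\le\eps/\Gamma_{\lceil\sqrt\tau\rceil}$. For every $\gamma\in(0,1]$, loss $\eps$ can be achieved with $(mA\tau)^{O(\sqrt\tau)}\eps^{-2}\log^3(2/\eps)$ queries.
\end{corollary}

The algorithm only queries $s_0$, the core states, and states that the simulator has returned.

The proof rests on three observations. First, for any candidate $\theta$, the error $h_\theta-h_{\theta^*}$ is smallest at a core state $s_c$. Its excess $u\ge0$ over this minimum is nearly a supermartingale under $\pi^*$, until the trajectory reaches a state where $\theta$ violates \eqref{eq:lp}. So $\pi^*$ either keeps $u$ small or leads to a violated constraint.

Second, although the planner knows neither $\pi^*$ nor $u$, a generic $\theta\in\cE'$ has $u$ within a factor $\poly(m)$ of the \emph{known} function $U_c$. A $k$-step lookahead on $U_c$ can therefore imitate $\pi^*$, losing one polynomial factor per block. There are $O(\tau/k)$ blocks, which explains $\Gamma_k$.

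Third, mixing forbids two disjoint regions in which a controller can linger for $5\tau$ steps. If the probes find no violation, the surviving runs thus reveal where the error is smallest. That information is itself a cutting plane.

If mixing takes place in every single step, as assumed in \cite{EKM09,ABCM19}, no search is needed.

\begin{proposition}[One-step mixing]\label{prop:onestep}
Suppose Assumptions~\ref{ass:feat}--\ref{ass:sim} hold and $\TV(P_{sa},P_{s'a'})\le1-1/\tau$ for all $s\ne s'$ and all $a,a'$. For any $\delta\in(0,1]$ with $\delta\ge\epx$, loss $O(\tau\delta)$ can be achieved with $\poly(m,A,\tau,1/\delta)$ queries.
\end{proposition}

\section{Funnels --- A Matching Lower Bound}\label{sec:lower}

In the lower bounds, the planner knows the whole state set, all feature vectors and all rewards. It may query any state. Only the transition probabilities are unknown.

\begin{theorem}[Funnels]\label{thm:lower}
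There are constants $c,N_0>0$ with the following property. Let $\tau\ge N_0$ be an integer, and let $\gamma\in(0,1]$ satisfy $H=1/(1-\gamma)\in[N_0,\infty]$. There is a family of MDPs satisfying Assumptions~\ref{ass:feat}--\ref{ass:mix} with
\[
\epx=0,\qquad A\le\sqrt\tau,\qquad d,m\le\tau,
\]
such that every planner with loss at most $10^{-3}$ on the whole family needs at least $\min\{2^{c\sqrt\tau},H^c\}$ queries in the worst case.
\end{theorem}

For $\gamma=1$, Corollary~\ref{cor:upper} solves every MDP with these parameters using $2^{O(\sqrt\tau\log\tau)}$ queries. For $\gamma<1$, the planner of \cite{SS20} gives the alternative bound $\poly(\tau,H)$. Both terms of the minimum thus have matching algorithms, up to polynomial changes and the factor $\log\tau$ in the exponent.

The construction hides a vector $y\in\{\pm1\}^n$. As in \cite{WSG22}, the value of each state is a known low-degree polynomial in $y$, and the features are its coefficients. Our core states carry single monomials, which are the vertices of a weighted $\ell_1$ ball. Mixing requires every policy to move from a vertex to the middle of this ball. The difficulty is to do so without leaving the ball and without revealing $y$.

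We give a sequence of $O(n)$ moves that halves the non-constant part of any quadratic polynomial and is almost always uninformative. Along the way the polynomial may grow by a constant factor. Near a vertex there is little room, so the moves can be applied only to a small fraction of the polynomial. Each application, however, increases the room by a constant factor. An exponentially small initial displacement, which the planner cannot detect, therefore grows to constant size in $O(n)$ rounds. We call this structure a \emph{funnel}. It has depth $O(n^2)$ and hides $y$ from $2^{\Omega(n)}$ queries.

Two variants of the construction show that the other aspects of Theorem~\ref{thm:upper} are also needed. The first shows that the square root is due to the core states.

\begin{proposition}[No core states]\label{prop:nocore}
Let $\gamma=1$ and drop Assumption~\ref{ass:core}. For all large $\tau$, loss $10^{-3}$ requires $2^{\Omega(\tau)}$ queries, even with $\epx=0$, $A\le\tau$ and $d\le\tau^2$.
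\end{proposition}

For fixed accuracy, $\exp(\tilde O(\tau))$ queries suffice here even without features: apply sparse sampling \cite{KMN02} after the reduction to discounting in \cite{WWY22}.

The second variant shows that a planner making $2^{O(k)}$ queries must amplify the approximation error by $2^{\Omega(\tau/k)}/\poly(\tau)$. This matches $\Gamma_k$ up to logarithmic factors in the exponent and polynomial factors outside it.

\begin{proposition}[Approximation error]\label{prop:misspec}
Let $\gamma=1$, let $n$ be a positive multiple of $8$, and let $\sigma\in(0,1/2]$. There is a family satisfying Assumptions~\ref{ass:feat}--\ref{ass:mix} with $A=n$, $d,m=O(n^2)$, $\tau=O(n\log(1/\sigma))$ and $\epx\le\sigma\tau^2$, on which loss $10^{-3}$ requires more than $2^{n/8}/4$ queries.
\end{proposition}

\section{Related Work}\label{sec:related}

Online planning with a simulator was introduced by Kearns, Mansour and Ng \cite{KMN02}. Their sparse sampling algorithm needs no features and is exponential in the horizon. We use it as a subroutine at depth $\sqrt\tau$.

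\paragraph*{Planning with Feature Representations}
Convex interpolation from representative states has long been known to preserve the contraction of the discounted Bellman operator \cite{Gor95,TVR96}. Finite-sample guarantees based on core or anchor states appear in \cite{ZLKB19,SS20,NO23}. They rely on discounting or on a fixed horizon. Proposition~\ref{prop:onestep} is the same contraction argument in the span seminorm.

Without core states, TensorPlan \cite{WAJ21} has query cost polynomial in $(dH/\eps)^A$. Exponential lower bounds were proved in \cite{WAS21} for exponentially many actions. The closest lower bound to ours is that of Weisz, Szepesv\'ari and Gy\"orgy \cite{WSG22}, who proved $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ for fixed-horizon problems with few actions. We borrow their template: a hidden sign vector, polynomial values, rounds that shrink the signal, and noise that hides what remains. Their instances do not come with core states. The halving moves with constant $\ell_1$ overhead, and the funnels that attach core states without revealing $y$, are new.

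Trading lookahead depth against error growth also yields the $\exp(\tilde O(\sqrt H))$ upper bound for deterministic fixed-horizon problems discussed by Kane et al.\ \cite{KLL23}, who prove nearly matching computational hardness. Such arguments work backwards from a last stage. A mixing MDP has no last stage, and Proposition~\ref{prop:nocore} shows that the square root cannot be obtained from weak features and mixing alone.

\paragraph*{Approximate Linear Programming}
De Farias and Van Roy studied approximate linear programs for the average-cost criterion, first with a two-phase program \cite{dFVR02} and later by perturbing the MDP with restarts \cite{dFVR06}. Theorem~\ref{thm:lower} gives a reason for such a perturbation: representing the unperturbed relative value function is not enough for polynomial-time planning, even with core states. Earlier approaches to generating or expanding constraints include \cite{SP01,PZ09}. Our use of a generic candidate to separate the coordinates of the error is in the spirit of the isolation lemma \cite{MVV87}.

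\paragraph*{Average-Reward Planning}
Polynomial guarantees for large average-reward MDPs are known under other representation conditions. Politex \cite{ABB19} needs good value estimates for every policy that it generates. Abbasi-Yadkori et al.\ \cite{ABCM19} use features for occupancy measures and assume one-step mixing. Bas-Serrano and Neu \cite{BN20} allow multi-step mixing, but need features for both values and occupancies, together with a coherence condition.

\section{Conclusions}\label{sec:conc}

With weak features and core states, a mixing time $\tau$ can replace the planning horizon at a cost of $\exp(\tilde\Theta(\sqrt\tau))$. Core states remain useful without discounting, since they reduce the exponent from $\tau$ to $\sqrt\tau$. They no longer give a polynomial guarantee unless mixing is already visible in a single step.

Two questions remain. Our bounds differ by a logarithmic factor in the exponent. Also, the hard instances have about $\sqrt\tau$ actions. For a fixed number of actions, the results of \cite{WAJ21,KLL23} suggest that the barrier is computational rather than statistical, but we have not proved this.

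\begin{thebibliography}{99}\small
\bibitem{ABB19} Y.~Abbasi-Yadkori, P.~Bartlett, K.~Bhatia, N.~Lazi\'c, Cs.~Szepesv\'ari, and G.~Weisz. Politex: Regret bounds for policy iteration using expert prediction. \emph{ICML}, 2019.
\bibitem{ABCM19} Y.~Abbasi-Yadkori, P.~Bartlett, X.~Chen, and A.~Malek. Large-scale Markov decision problems via the linear programming dual. arXiv:1901.01992, 2019.
\bibitem{BN20} J.~Bas-Serrano and G.~Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. \emph{L4DC}, 2020.
\bibitem{dFVR02} D.~P. de Farias and B.~Van Roy. Approximate linear programming for average-cost dynamic programming. \emph{NIPS}, 2002.
\bibitem{dFVR06} D.~P. de Farias and B.~Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. \emph{Mathematics of Operations Research}, 31(3), 2006.
\bibitem{EKM09} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.
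\bibitem{Gor95} G.~Gordon. Stable function approximation in dynamic programming. \emph{ICML}, 1995.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JS21} Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. \emph{ICML}, 2021.
\bibitem{KLL23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, Cs.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. \emph{COLT}, 2023.
\bibitem{KMN02} M.~Kearns, Y.~Mansour, and A.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{LBS18} C.~Lakshminarayanan, S.~Bhatnagar, and Cs.~Szepesv\'ari. A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Transactions on Automatic Control}, 63(4), 2018.
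\bibitem{MVV87} K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{NO23} G.~Neu and N.~Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. \emph{ALT}, 2023.
\bibitem{PZ09} M.~Petrik and S.~Zilberstein. Constraint relaxation in approximate linear programs. \emph{ICML}, 2009.
\bibitem{Put94} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SP01} D.~Schuurmans and R.~Patrascu. Direct value-approximation for factored MDPs. \emph{NIPS}, 2001.
\bibitem{SS20} R.~Shariff and Cs.~Szepesv\'ari. Efficient planning in large MDPs with weak linear function approximation. \emph{NeurIPS}, 2020. arXiv:2007.06184.
\bibitem{TVR96} J.~Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem{WWY22} J.~Wang, M.~Wang, and L.~F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv preprint, 2022.
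\bibitem{WBG24} S.~Wang, J.~Blanchet, and P.~Glynn. Optimal sample complexity for average reward Markov decision processes. \emph{ICLR}, 2024.
\bibitem{WAJ21} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and Cs.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.
\bibitem{WAS21} G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{WSG22} G.~Weisz, Cs.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem{ZLKB19} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Limiting extrapolation in linear approximate value iteration. \emph{NeurIPS}, 2019.
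\end{thebibliography}

\clearpage
\appendix
{\centering\LARGE\bfseries Appendix\par}

\section*{Index of Notation}
\begin{description}[style=sameline,leftmargin=8em,nosep]
\item[$g^*,h^*,\pi^*,\Delta$] solution of \eqref{eq:opt}, a maximizing policy, and the gaps.
\item[$z(s),h_\theta,\theta^*$] barycentric coordinates, interpolated values, and the best parameter.
\item[$D_\theta,\hat D_\theta$] left side of a constraint in \eqref{eq:lp}, and its estimate.
\item[$\cE,\cE',x,M$] current ellipsoid, its shrunken copy, their center and their shape.
\item[$w_{ij},U_c$] uncertainty between core states; its extension to all states.
\item[$J,\eta,\kappa,K,\rho_j$] parameters defined in \eqref{eq:params}.
\item[$y,\xi$] hidden vector in $\{\pm1\}^n$; the number $2^{-n/8}$.
\item[$\bar p,\nc p,N(p)$] constant coefficient of $p$; $\ell_1$ norm of its other coefficients; $\nc p+|\bar p|/40$.
\end{description}

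\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper} --- Error Bounds for the CoreCut Algorithm}\label{sec:proof-upper}

By Section~\ref{sec:problem} we may assume $\gamma=1$. Iterating \eqref{eq:opt} under $\pi^*$ and using Assumption~\ref{ass:mix} gives
\[
\spn(h^*)\le\sum_{t\ge0}2\cdot2^{-\lfloor t/\tau\rfloor}=4\tau .
\]
Hence every gap is at most $2+4\tau\le6\tau$, and $\spn(\theta^*)\le4\tau+2\delta$. Add a common constant to $h^*$ and $\theta^*$ so that $\min_i\theta_i^*=0$. Let $\cB$ be the Euclidean ball of radius $\delta$ about $\theta^*$. Its points have span at most $8\tau$ and lie in the initial ellipsoid. Since $\epx\le\delta$, for all $s$ and $a$,
\begin{equation}\label{eq:star}
D_{\theta^*}(s,a)\le g^*+2\delta,\qquad D_{\theta^*}(s,\pi^*(s))\ge g^*-2\delta.
\end{equation}
We will show that every cut retains $\cB$. The first two lemmas concern the subroutines.

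\begin{lemma}[Optimal average reward]\label{lem:gain}
If the estimates at the core states are accurate, then $|\hat g-g^*|\le3\delta$.
\end{lemma}
\begin{proof}
Taking $\theta=\theta^*$ in the definition of $\hat g$ gives $\hat g\le g^*+3\delta$. For any $\theta$, let $i$ minimize $\theta_i-\theta_i^*$. Then $h_\theta-h_{\theta^*}$ attains its minimum over $\cS$ at $s_i$, so
\[
D_\theta(s_i,\pi^*(s_i))\ge D_{\theta^*}(s_i,\pi^*(s_i))\ge g^*-2\delta.
\]
Hence $\hat g\ge g^*-3\delta$.
\end{proof}

\begin{lemma}[Sparse sampling, after \cite{KMN02}]\label{lem:sparse}
Let $G\subset\cS$ be a set whose membership can be tested. With $(Ak/\eta)^{O(k)}$ queries one can execute a randomized policy whose probability of keeping the next $k$ states in $G$ is within $\eta$ of the maximum, from any start state.
\end{lemma}
\begin{proof}
Let $V_0=1$, $Q_t(s,a)=\E_{s'\sim P_{sa}}[\one{s'\in G}V_{t-1}(s')]$ and $V_t(s)=\max_aQ_t(s,a)$. Define $\hat Q_t$ and $\hat V_t$ by the same recursion, replacing the expectation by an average over $W=\lceil Ak^4/\eta^2\rceil$ fresh samples with independent recursive calls. Put $\alpha_0=0$ and $\alpha_t=\max_s\E\max_a|\hat Q_t(s,a)-Q_t(s,a)|$.

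Each $\hat Q_t(s,a)$ has bias at most $\alpha_{t-1}$ and variance at most $1/(4W)$. Therefore $\alpha_t\le\alpha_{t-1}+\sqrt{A/(4W)}$. With $t$ steps remaining, take an action that maximizes a fresh $\hat Q_t$. The total loss in success probability is at most $\sum_{t\le k}2\alpha_t\le k^2\sqrt{A/W}\le\eta$. The number of queries is $O(k(AW)^k)$.
\end{proof}

The next three lemmas make the observations of Section~\ref{sec:alg} precise.

\begin{lemma}[A generic candidate]\label{lem:generic}
Suppose $\theta^*\in\cE$. There are $\theta\in\cE'$ and $c^*\in[m]$ such that the function
\[
u=h_\theta-h_{\theta^*}-(\theta_{c^*}-\theta^*_{c^*})
\]
satisfies $U_{c^*}/\kappa\le u\le2U_{c^*}$ on all of $\cS$.
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly from $\cE'$ and put $f=\theta-\theta^*$. Both points are in $\cE$, so $|f_i-f_j|\le2w_{ij}$. For $i\ne j$, the variable $f_i-f_j$ is a constant plus $w_{ij}X/(4m)$, where $X$ is distributed as one coordinate of a uniform point in the unit ball. The density of $X$ is at most $m$. Hence
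\[
\Pr\big(|f_i-f_j|<w_{ij}/\kappa\big)\le 8m^2/\kappa=1/m^2.
\]
By a union bound, some $\theta\in\cE'$ has $|f_i-f_j|\ge w_{ij}/\kappa$ for all pairs. Let $c^*$ minimize $f_i$ for this $\theta$. Then $w_{ic^*}/\kappa\le f_i-f_{c^*}\le2w_{ic^*}$ for every $i$. Average these inequalities with the weights $z_i(s)$.
\end{proof}

The algorithm never needs to find this $\theta$. In the analysis we fix $(\theta,c^*)$ as a function of $\cE$ at the start of each iteration, before any runs are drawn. Define its set of violating states as
\[
\cV=\{s:\ \max_aD_\theta(s,a)>g^*+12\delta\}.
\]

\begin{lemma}[Survive or find a violation]\label{lem:dichotomy}
Suppose $\theta^*\in\cE$. For one run from $s_{c^*}$, at least one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item the run survives with probability at least $31/32$;
\item one of its probes meets $\cV$ with probability at least $\eta A^{-k}/64$.
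\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U_{c^*}$. For $s\notin\cV$, inequality \eqref{eq:star} gives
\[
P_{s\pi^*(s)}u-u(s)=D_\theta(s,\pi^*(s))-D_{\theta^*}(s,\pi^*(s))\le14\delta.
\]
Let $X_0,\dots,X_k$ follow $\pi^*$ from a state with $U(X_0)\le\rho_{j-1}$. The process $u(X_t)+14\delta(k-t)$, stopped on entering $\cV$, is a non-negative supermartingale. It starts at no more than $2\rho_{j-1}+14k\delta\le16k\rho_{j-1}$. If $U(X_t)>\rho_j$, then $u(X_t)>\rho_j/\kappa$. The maximal inequality therefore gives
\begin{equation}\label{eq:maximal}
\Pr\Big(X_0,\dots,X_{k-1}\notin\cV\ \text{ and }\ \max_{t\le k}U(X_t)>\rho_j\Big)\le\frac{16k\kappa\rho_{j-1}}{\rho_j}=\eta.
\end{equation}

Call a state \emph{exposed} if $\pi^*$, started there, visits $\cV$ at one of the times $0,\dots,k-1$ with probability at least $\eta$. Suppose block $j$ starts at an unexposed state with $U\le\rho_{j-1}$. By \eqref{eq:maximal}, $\pi^*$ would succeed in this block with probability at least $1-2\eta$. By Lemma~\ref{lem:sparse}, the run succeeds in it with probability at least $1-3\eta$.

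Since $U(s_{c^*})=0$, block $j$ starts with $U\le\rho_{j-1}$ whenever all earlier blocks have succeeded. Let $p$ be the probability that some block starts at an exposed state. Considering the first block that fails, we find
\[
\Pr(\text{the run does not survive})\le3J\eta+p=1/64+p.
\]
If $p\le1/64$, then (i) holds. Otherwise, note that a probe gives each path at least $A^{-k}$ times its probability under $\pi^*$. A probe from an exposed state thus meets $\cV$ with probability at least $\eta A^{-k}$, and (ii) holds.
\end{proof}

\begin{lemma}[Only one place to linger]\label{lem:linger}
If runs from $s_c$ and runs from $s_{c'}$ each survive with probability at least $15/16$, then $w_{cc'}\le2\rho_J$.
\end{lemma}
\begin{proof}
Suppose not. The triangle inequality gives $U_c+U_{c'}\ge w_{cc'}>2\rho_J$ at every state. So $G=\{U_c\le\rho_J\}$ and $G'=\{U_{c'}\le\rho_J\}$ are disjoint.

Let $T$ be the exit time from $G$, starting at $s_c$. A surviving run has $T>Jk\ge5\tau$, so the policy of the run achieves
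\[
\E\,2^{-T/\tau}\le1/16+1/32=3/32.
\]
Minimizing this expectation is a discounted MDP on $G$, with discount factor $2^{-1/\tau}$. Some deterministic stationary policy is therefore optimal among all policies \cite[\S6.2]{Put94}. Under it, $\Pr(T\le\tau)\le2\cdot3/32=3/16$. The same argument applies to $G'$ and $s_{c'}$.

Because $G$ and $G'$ are disjoint, one deterministic stationary policy $\pi$ can agree with the first policy on $G$ and with the second on $G'$. Then $P_\pi^\tau(s_c,G)\ge13/16$ and $P_\pi^\tau(s_{c'},G)\le3/16$. This contradicts Assumption~\ref{ass:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
\zeta=\frac{\delta}{6\tau},\qquad I=\Big\lceil20m^2\ln\frac{8\tau\sqrt m}{\delta}\Big\rceil+1,\qquad R=\Big\lceil\frac{CA^k}{\eta}\ln\frac{mI}{\zeta}\Big\rceil,
\]
where $C$ is a large constant. The algorithm forms at most $F=(ImRJk+m+1)A$ estimates $\hat D(s,a)$. Use $\lceil Cm^2\tau^2\delta^{-2}\ln(mF/\zeta)\rceil$ queries for each. We claim that, with probability at least $1-\zeta$, all of the following hold:
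\begin{enumerate}[label=(\alph*),nosep]
\item every estimate is accurate;
\item every observed survival frequency is within $1/64$ of its mean;
\item whenever runs are made with $\theta^*\in\cE$ and case (ii) of Lemma~\ref{lem:dichotomy} holds, some probe meets $\cV$.
\end{enumerate}
For (a), it suffices to estimate the reward and each coordinate of $\E z(s')$ within $\delta/(8m\tau+1)$, and Hoeffding's inequality applies. The same inequality gives (b). In (c), the failure probability per iteration is at most $\exp(-R\eta A^{-k}/64)$. Each bound holds conditionally on the past, so a union bound proves the claim. Assume (a)--(c) from now on.

\emph{Every cut retains $\cB$.} Suppose inductively that $\cB\subset\cE$. We use the following fact. If a linear function $b^\top\theta'$ is larger at some point of $\cE'$ than at every point of $\cB$, then $b\ne0$ and $\cB$ lies in the set \eqref{eq:cut}. Indeed, $b^\top(\theta'-x)\le\|M^\top b\|_2/(4m)$ on $\cE'$.

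This covers line~\ref{ln:box}, since points of $\cB$ have span at most $8\tau$. It also covers line~\ref{ln:viol}: by (a), \eqref{eq:star} and Lemma~\ref{lem:gain}, every $\theta'\in\cB$ satisfies
\[
\hat D_{\theta'}(s,a)\le D_{\theta^*}(s,a)+3\delta\le g^*+5\delta\le\hat g+8\delta.
\]

Now suppose that line~\ref{ln:pick} is reached. All points of $\cE'$ then have span at most $8\tau$. No probed state lies in $\cV$, because such a state would have $\hat D_\theta(s,a)>g^*+11\delta\ge\hat g+8\delta$ for some $a$, triggering line~\ref{ln:viol}. By (c) and Lemma~\ref{lem:dichotomy}, runs from $s_{c^*}$ survive with probability at least $31/32$. By (b), runs from the selected state $s_c$ survive with probability at least $31/32-2/64=15/16$.

Lemma~\ref{lem:linger} now gives $w_{cc^*}\le2\rho_J$. By Lemma~\ref{lem:generic}, $u(s_c)\le4\rho_J$ and $u(s_i)\ge0$. Thus
\[
\theta_i^*-\theta_c^*=\theta_i-\theta_c-u(s_i)+u(s_c)\le x_i-x_c+\frac{w_{ic}}{4m}+4\rho_J.
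\]
Replacing $\theta^*$ by any point of $\cB$ adds at most $2\delta\le2\rho_J$ to the left side. If line~\ref{ln:last} makes a cut, then $6\rho_J<w_{ic}/(4m)$. So $\cB$ lies in the set \eqref{eq:cut} for $b=e_i-e_c$. This completes the induction.

\emph{Termination and error.} After $I$ cuts, the volume of $\cE$ would be less than that of $\cB$. The algorithm therefore returns at line~\ref{ln:last}, with $\theta^*\in\cE$, $\spn(x)\le8\tau$ and $\max_iw_{ic}\le24m\rho_J$. It follows that $\spn(x-\theta^*)\le48m\rho_J$. The returned action has gap at most
\[
\spn(h_x-h^*)+2\delta\le48m\rho_J+4\delta.
\]
The failure event adds at most $6\tau\zeta=\delta$ to the expected gap. (On that event, a cut with $b=0$ is skipped.) The total is at most $53mK^J\delta$.

\emph{Cost.} Since $Jk\le6\tau$, we have $K=O(m^4\tau)$ and $\Gamma_k=(m\tau)^{O(\tau/k)}$. There are at most $ImRJ$ blocks, each costing $(A\tau)^{O(k)}$ queries together with its probe. Adding the $F$ estimates gives the stated query bound. Each observed state needs one linear program to find $z(s)$, and $\hat g$ needs one more. Each test over $\cE'$ and each cut takes $\poly(m)$ operations.
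\end{proof}

\subsection{Proof of Proposition~\ref{prop:onestep} --- One-Step Mixing}

The hypothesis implies Assumption~\ref{ass:mix} and is preserved by the reduction to $\gamma=1$. Define $(T\theta)_i=\theta_i+\max_aD_\theta(s_i,a)$. For $i\ne j$, let $a$ be a maximizer for $\theta$ at $s_i$, and $a'$ a maximizer for $\theta'$ at $s_j$. Then
\[
(T\theta-T\theta')_i-(T\theta-T\theta')_j\le(P_{s_ia}-P_{s_ja'})(h_\theta-h_{\theta'})\le(1-1/\tau)\spn(\theta-\theta').
\]
So $T$ contracts the span. Also $\spn(T0)\le2$, and $\spn(T\theta^*-\theta^*)\le4\delta$ by \eqref{eq:star}.

Iterate $T$ from $\theta^0=0$, using accurate estimates $\hat D$ in place of $D$. By induction, $\spn(\theta^{t+1})\le(1-1/\tau)\spn(\theta^t)+2+2\delta\le4\tau$, so the accuracy guarantee applies at every step. Moreover,
\[
\spn(\theta^{t+1}-\theta^*)\le(1-1/\tau)\spn(\theta^t-\theta^*)+6\delta.
\]
After $\lceil\tau\ln(8/\delta)\rceil$ steps this error is at most $7\tau\delta$. Return the action maximizing $\hat D_{\theta^t}(s_0,a)$, and allow failure probability $\delta/(6\tau)$ as before. The expected gap is $O(\tau\delta)$. \qed

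\subsection{Proof of Theorem~\ref{thm:lower} --- The Funnel Construction}\label{sec:proof-lower}

Let $n$ be a multiple of $8$ and put $\xi=2^{-n/8}$. A \emph{polynomial} is a multilinear polynomial of degree at most two on $\{\pm1\}^n$. We write $\bar p$ for its constant coefficient, which is also its mean, and $\nc p$ for the sum of the absolute values of its other coefficients. The full coefficient norm $|\bar p|+\nc p$ is submultiplicative. Define
\[
N(p)=\nc p+|\bar p|/40.
\]
The unit ball of $N$ is the convex hull of the signed monomials $\pm y_i$ and $\pm y_iy_j$ ($i<j$) and the constants $\pm40$. Also $|p(y)|\le40N(p)$.

A \emph{hiding tree} is a finite rooted tree with a polynomial $p_s$ at each node and at most $n$ children per node, such that every internal node $s$ satisfies:
\begin{enumerate}[label=(T\arabic*),nosep]
\item $p_{s'}(y)\le p_s(y)$ for every child $s'$ and every $y$;
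\item the set $Y_s$ of those $y$ for which no child attains equality has uniform probability at most $\xi$.
\end{enumerate}
These properties are preserved by adding one polynomial to all nodes. They are also preserved by attaching to a leaf a hiding tree whose root has the same polynomial.

\begin{lemma}[Halving]\label{lem:halving}
Every polynomial $p$ with $\bar p=0$ is the root of a hiding tree of depth at most $3n$ in which all nodes satisfy $\nc{p_s}\le4\nc p$ and $|\bar p_s|\le5\nc p$, and all leaves satisfy $\nc{p_s}\le\nc p/2$.
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the sum of the absolute coefficients of the monomials of $p$ that contain $y_i$. Then $\sum_i\lambda_i\le2\nc p$. The tree has three phases.

\emph{Linearize.} Choose signs $u_1,\dots,u_n$ one at a time. After $t$ choices, the polynomial is
\[
p(u_1,\dots,u_t,y_{t+1},\dots,y_n)-\sum_{i\le t}\lambda_i(1-u_iy_i).
\]
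Choosing $u_t=y_t$ leaves its value unchanged. The other choice raises the first term by at most $2\lambda_t$ and subtracts $2\lambda_t$. So (T1) holds and $Y_s$ is empty. The full coefficient norm is at most $3\nc p$. The phase ends at $b+\ell(y)$, where
\[
\ell(y)=\sum_i\lambda_i(1+u_iy_i)\ge0,\qquad b=p(u)-2\sum_i\lambda_i\in\big[-5\nc p,\ \nc p\big].
\]
The function $\ell$ has degree at most one and full coefficient norm at most $4\nc p$.

\emph{Guess.} Choose new signs $u'_1,\dots,u'_n$ one at a time. After $t$ choices, the polynomial is
\[
b+\frac{\ell(y)}n\Big(n-t+\sum_{i\le t}\one{y_i=u'_i}\Big).
\]
A correct guess preserves the value. A wrong one cannot raise it, since $\ell\ge0$. Again (T1) holds and $Y_s$ is empty.

\emph{Discard.} Start with $B=[n]$ and remove one element of $B$ at a time until $|B|=n/8$. There is one child for each element that could be removed. The polynomial is
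\[
b+\frac{\ell(y)}n\sum_{i\in B}\one{y_i=u'_i}.
\]
No removal raises the value, and removing a wrong guess preserves it. So $y\in Y_s$ only if $y$ agrees with $u'$ on all of $B$. This has probability at most $\xi$.

It remains to bound the coefficients in the last two phases. Each indicator equals $(1+u'_iy_i)/2$, which has degree one and full coefficient norm one. The term added to $b$ is therefore a non-negative polynomial with full coefficient norm at most $4\nc p$. This gives both bounds for all nodes. At a leaf only $n/8$ indicators remain, so the norm of that term is at most $\nc p/2$.
\end{proof}

\begin{lemma}[Funnel]\label{lem:funnel}
Let $\chi$ be a non-constant signed monomial, $\sigma\in(0,1/2]$ and $a_0\in(0,1-\sigma]$. There is a hiding tree with root $a_0\chi$ and depth $O(n\log(1/\sigma))$ in which all nodes satisfy $N(p_s)\le1-(1-a_0)/3$ and all leaves satisfy $\nc{p_s}\le\sigma$.
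\end{lemma}
\begin{proof}
Define $\beta_j=(1-a_j)/8$ and $a_{j+1}=(1-\beta_j/2)a_j$. We grow the tree in rounds $j=0,1,\dots$. At a current leaf with polynomial $p$, apply Lemma~\ref{lem:halving} to $\beta_j(p-\bar p)$, and add $p-\beta_j(p-\bar p)$ to every node of the resulting tree.

We claim that the leaves at the start of round $j$ satisfy
\[
\nc p\le a_j,\qquad|\bar p|\le10(1-a_j).
\]
This holds for $j=0$. Round $j$ multiplies $\nc p$ by at most $1-\beta_j/2$, and changes $\bar p$ by at most $5\beta_ja_j=10(a_j-a_{j+1})$. The claim follows by induction. Every node in round $j$ then satisfies
\[
N(p_s)\le a_j+3\beta_j+\frac{10(1-a_j)+5\beta_j}{40}=a_j+\frac{41}{64}(1-a_j)\le1-\frac{1-a_0}{3}.
\]
Finally,
\[
\frac{1-a_{j+1}}{a_{j+1}}=\frac{1-a_j}{a_j}\cdot\frac{16+a_j}{15+a_j}\ge\frac{17}{16}\cdot\frac{1-a_j}{a_j}.
\]
This ratio is initially at least $\sigma$, so $a_j\le\sigma$ after $O(\log(1/\sigma))$ rounds.
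\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be the largest multiple of $8$ not exceeding $\min\{c_1\sqrt\tau,4\log_2H\}$, for a small constant $c_1$. By the choice of $N_0$, we may assume that $n$ is large. Note that $1-\gamma\le\xi^2$. Put
\[
a_0=\frac{1-40\gamma\xi}{1-\xi}\in(0,1-18\xi].
\]
For each non-constant signed monomial $\chi$, take the funnel of Lemma~\ref{lem:funnel} with $\sigma=\xi$. Let $t(s)$ be the depth of a node, with the roots at depth one. Fix an integer $L=\Theta(n^2)$ that bounds all depths. For large $n$ we have $(L+1)(1-\gamma)\le\xi$, so $\gamma^{L+1}\ge1-\xi$. Since $N(p_s)\le1-6\xi$, every node satisfies
\begin{equation}\label{eq:room}
N\big(\gamma^{-t(s)-1}p_s\big)\le1.
\end{equation}

\emph{States and features.} Each state has a polynomial \emph{label} $f_s$. The states are:
\begin{itemize}[nosep]
\item a hub $o$, with label $0$;
\item two payout states $s_+$ and $s_-$, with labels $40$ and $-40$;
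\item a state $[\chi]$ with label $\chi$, for each non-constant signed monomial $\chi$;
\item the nodes of the funnels, with labels $\gamma^{-t(s)}p_s$.
\end{itemize}
The feature vector of $s$ consists of a constant one and the coefficients of $f_s$. The core states are $s_\pm$ and the states $[\chi]$. By \eqref{eq:room}, all labels lie in the unit ball of $N$, so Assumptions~\ref{ass:feat} and~\ref{ass:core} hold with $m=n^2+n+2$ and $d\le m$. The reward is $\pm1$ at $s_\pm$ and zero elsewhere. None of this depends on $y$.

\emph{Transitions.} There are $n$ actions, and one MDP for each $y\in\{\pm1\}^n$. To \emph{settle at} a number $\alpha\in[-40,40]$ means to move to $s_\pm$ with probability $(1\pm\alpha/40)/2$, so that the expected next label is $\alpha$.
\begin{itemize}
\item At the hub, half the actions have sign $a=1$ and half have sign $a=-1$. An action leads to $[ay_1]$ with probability $40/41$, and to $s_-$ otherwise. Here $ay_1$ names a monomial, so this transition does not depend on the hidden vector.
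\item At $[\chi]$, every action settles at $40\chi(y)$ with probability $\xi$. Otherwise it moves to the root of the funnel of $\chi$.
\item At an internal funnel node with $y\notin Y_s$, the actions move deterministically to the children. Children are repeated if there are fewer than $n$.
\item At a leaf, or at an internal node with $y\in Y_s$, every action settles at $f_s(y)/\gamma$. This is possible by \eqref{eq:room}.
\item At $s_\pm$, every action stays put with probability $(1-1/L)/\gamma$, and otherwise moves to the hub. The probability of leaving lies in $[1/(2L),1/L]$.
\end{itemize}

\emph{The features are exact.} We check that $g^*=0$ and $h^*(s)=Lf_s(y)/40$ solve \eqref{eq:opt}. At $s_\pm$ the equation reads $\pm L=\pm1\pm(1-1/L)L$. At any other state the reward is zero, so we need $f_s(y)$ to equal $\gamma$ times the largest expected next label. At the hub, the expected next label is $\frac{40}{41}(ay_1-1)$, whose maximum is zero. At $[\chi]$, the identity $40\gamma\xi+(1-\xi)a_0=1$ gives the claim. At settling nodes it holds by definition. At all other nodes it follows from (T1) and $y\notin Y_s$. Since $h^*$ is linear in the features, $\epx=0$.

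\emph{Every policy mixes.} From any state and under any policy, a payout state is reached within $L+2$ steps. With probability at least $1/2$, the hub is reached within $2L$ further steps. The next state is then $s_-$ with probability $1/41$. The process stays there until time $4L$ with probability at least $(1-1/L)^{4L}\ge4^{-4}$. So $P_\pi^{4L}(s,s_-)$ is bounded below by a positive constant, uniformly in $s$ and $\pi$. The mixing time is thus $O(L)$, which is at most $\tau$ when $c_1$ is small. The expected time to reach the hub, or to return to it, is at most $4L$.

\emph{The vector $y$ is hidden.} Define a reference simulator that does not depend on $y$. In it, $[\chi]$ always moves to its root, internal nodes always move to their children, and leaves settle at $\bar f_s/\gamma$. The hub and payout states are unchanged.

Let $y$ be uniform. For each fixed query, the total variation distance between the true and reference answers has mean at most $\xi$. This is immediate at $[\chi]$, and it is (T2) at internal nodes. At a leaf, the distance is at most $\gamma^{-L-1}\xi/80\le\xi$.

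Call a planner that makes at most $Q\le1/(4\xi)$ queries at the hub. Couple its interactions with the two simulators until their answers first differ. The reference interaction is independent of $y$, so a difference occurs with probability at most $Q\xi\le1/4$. Its output has the wrong sign, $a\ne y_1$, with probability $1/2$. Hence, for some $y$, the planner chooses the wrong sign in the true MDP with probability at least $1/4$.

\emph{The loss is constant.} The wrong sign has gap $2\gamma L/41\ge L/41$. Start the planner's policy at the hub, and let $T$ be the return time. For $\gamma=1$, the weight of the hub in \eqref{eq:loss} is $1/\E T$. For $\gamma<1$, it is $(1-\gamma)/(1-\E\gamma^T)\ge1/\E T$. All gaps are non-negative, so the loss is at least
\[
\frac1{4L}\cdot\frac14\cdot\frac L{41}=\frac1{656}>10^{-3}.
\]
Loss $10^{-3}$ therefore requires more than $2^{n/8}/4\ge\min\{2^{c\sqrt\tau},H^c\}$ queries, for a small constant $c$.
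\end{proof}

\subsection{Proofs of Propositions~\ref{prop:nocore} and~\ref{prop:misspec} --- Variants of the Construction}

\begin{proof}[Proof of Proposition~\ref{prop:nocore}]
Set $L=12n$ and $q=1/L$, so that $(1-q)^{-3n}\le4/3$. Grow hiding trees from the two roots $\pm y_1$ in $n$ rounds. In each round, apply Lemma~\ref{lem:halving} to the entire non-constant part of every leaf. In round $j=0,\dots,n-1$ we then have $\nc{p_s}\le4\cdot2^{-j}$. By (T1), the mean $\bar p_s$ is non-increasing along each path, and it falls by at most $5\cdot2^{-j}$ in that round.

Put the roots at depth zero. Define $b_s=0$ at the roots, and for each child $s'$ of $s$ let
\[
b_{s'}=b_s+(1-q)^{-t(s)}(\bar p_{s'}-\bar p_s).
\]
Give each node the label $f_s=b_s+(1-q)^{-t(s)}(p_s-\bar p_s)$. In round $j$ the scale factor is at most $(4/3)^{j+1}$. Hence
\[
|b_s|\le\tfrac{20}3\sum_{j\ge0}(2/3)^j=20,\qquad\nc{f_s}\le16/3,
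\]
and $\nc{f_s}\le(2/3)^n\le\xi$ at the leaves. In particular, $|f_s(y)|\le40$.

Use the hub and payout states of Appendix~\ref{sec:proof-lower}, with $\gamma=1$ and this $L$. Omit the states $[\chi]$, and let the hub lead directly to the two roots. At a leaf, or when $y\in Y_s$, settle at $f_s(y)$. Otherwise, the action for child $s'$ moves to $s'$ with probability $1-q$ and settles at $b_{s'}$ with probability $q$. Its expected next label is
\[
f_s(y)+(1-q)^{-t(s)}\big(p_{s'}(y)-p_s(y)\big),
\]
whose maximum over the children is $f_s(y)$. So $g^*=0$ and $h^*(s)=Lf_s(y)/40$ again solve \eqref{eq:opt}.

From any state, a payout state is now reached in expected time at most $L+1$, and within $L+1$ steps with probability at least $1/2$. The previous argument gives mixing time $O(L)=O(n)$ and expected return time at most $4L$. The numbers $b_s$ do not depend on $y$. The reference simulator therefore differs from the true one only at leaves and when $y\in Y_s$, and the same coupling and loss bound apply. More than $2^{n/8}/4$ queries are needed. Take $n$ to be a small constant multiple of $\tau$.
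\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misspec}]
Use the construction of Appendix~\ref{sec:proof-lower} with $\gamma=1$, the given $\sigma$, $a_0=1-\sigma$, and $L=\Theta(n\log(1/\sigma))$. Make two changes: $[\chi]$ always moves to its root, and leaves settle at $\bar f_s$. Assumptions~\ref{ass:feat}--\ref{ass:mix} hold as before, for some $\tau$ with $L\le\tau=O(L)$.

Let $h(s)=Lf_s(y)/40$. The pair $(0,h)$ satisfies \eqref{eq:opt} up to an error of $\alpha=\sigma L/40$ at every state, so $|g^*|\le\alpha$. Normalize $h^*(o)=0$, put $e=h^*-h$, and let $\pi$ be greedy for $h$. Then $e(o)=0$ and
\[
P_\pi e-2\alpha\le e\le P_{\pi^*}e+2\alpha.
\]
Iterate these inequalities until the hub is reached, which takes expected time at most $4L$. This gives $\epx\le\|e\|_\infty\le8\alpha L\le\sigma\tau^2$.

It remains to bound the loss. If $\sigma\tau^2\ge L$, use instead the family with $a_0=1/2$ in which every root settles at its label $f_s(y)$ only after the guess and discard moves described below. We first treat the main case $\sigma\le\sigma_0$, where $\sigma_0$ is a small constant.

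The error in \eqref{eq:opt} occurs only at the states $[\chi]$ and at leaves, hence at most twice between visits to the hub. Let $r_o$ be the expected reward of one cycle from the hub, and $T$ its expected length. Then $L\le T\le4L$ under every policy. Telescoping $h$ over a cycle gives $r_o\ge-2\alpha$ for the greedy policy $\pi$, so $g^*\ge-\sigma/20$. The coupling argument is unchanged: a planner with at most $2^{n/8}/4$ queries chooses the wrong sign with probability at least $1/4$ for some $y$. For its policy, $r_o\le2\alpha-L/82$. Its average reward $r_o/T$ is at most $\sigma/20-1/328$. Its loss is thus at least $1/328-\sigma/10$, which exceeds $10^{-3}$ for $\sigma\le\sigma_0=1/50$.

In all remaining cases, including the one set aside above, no separate family is needed: run the same construction with $\min\{\sigma,\sigma_0\}$ in place of $\sigma$. This can only decrease the bound on $\epx/\tau^2$. Since $\sigma\le1/2$, it changes $\log(1/\sigma)$, and hence $\tau$, by at most a constant factor.
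\end{proof}

\end{document}
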